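# DATA SHARPENING OF ARBITRARY ORDER FOR ROUGH DESIGNS AND AT BOUNDARIES

Claude

*Autonomous unpublished manuscript*

> We construct a data-sharpening method under which the ordinary Nadaraya–Watson estimator has bias of any order that the smoothness of the regression mean permits. The order holds in any dimension, uniformly up to the boundary of the design. The design density need only be bounded away from zero and infinity on its support, and the support, which is unknown, need only satisfy a cone condition. The kernel may be any symmetric, compactly supported, Hölder-continuous density that is positive at the origin. Each design point is displaced by a sum of random vectors drawn from the kernel, and its response is extrapolated from local averages. No polynomial is fitted, and the number of passes through the data depends on neither the sample size nor the order. Variance keeps its usual order, and the estimator is asymptotically Normal when the error variance is bounded away from zero. We also show that the design points have to move. If the design density has smoothness $\alpha$ and $h$ is the bandwidth, no local adjustment of the responses alone brings worst-case bias below order $h^{1+\alpha}$.

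*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Bias reduction, boundary effects, design density, exchangeability, jittering, Nadaraya–Watson estimator, twicing.

## 1. Introduction

A data-sharpening method alters the sample and leaves the estimator alone. Choi, Hall and Rousson (2000), referred to below as CHR, brought this idea to kernel regression. Their Theorem 4.1 shows that suitably adjusted data reduce the bias of the Nadaraya–Watson and local-linear estimators from order $h^2$ to order $h^4$, where $h$ is the bandwidth, without changing the order of variance. That conclusion applies at interior points, and assumes four derivatives of both the regression mean $g$ and the design density $f$. Near the boundary the theorem asserts the orders $h^2$ and $h^3$.

We remove the limit on the order, the restriction to the interior, and the smoothness assumption on $f$. Suppose $g$ has Hölder smoothness $\beta\ge1$, $f$ is bounded away from zero and infinity on its support, and the support satisfies a cone condition. In $p$ dimensions we obtain bias $O\{h^\beta+(nh^p)^{-1}\}$ and variance $O\{(nh^p)^{-1}\}$, uniformly up to the boundary, from a conventional Nadaraya–Watson fit to $n$ sharpened data pairs. Only local-constant averages are used in the sharpening. For a Lipschitz kernel, $2p$ passes through the data are enough, however large $\beta$ is.

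Our method moves both the explanatory and the response variables, and we prove that this is essential. If the responses alone are adjusted, by any local rule, linear or not, then the worst-case bias of the Nadaraya–Watson estimator over design densities of smoothness $\alpha$ is at least of order $h^{1+\alpha}$. We show too that two of the boundary claims in CHR's theorem do not hold as stated. Both concern estimators that adjust only the responses.

Later work on higher orders in regression has concentrated on such adjustments. Repeating them amounts to iterated twicing [Stuetzle and Mittal (1979)], or $L_2$ boosting [Di Marzio and Taylor (2008)]. The closest result known to us is that of Park, Lee and Ha (2009). For $p=1$ and $\beta\ge2$ they show that the boosted Nadaraya–Watson estimator has bias of order $h^\beta$, apart from a negligible stochastic term. They work away from the boundary and require $f$ to have smoothness $\beta-1$. Our lower bound shows that this requirement cannot be weakened if the order is to hold uniformly over a Hölder class of designs. Chang and Braun (2026) review recent interior results for iterated sharpening and extend them to derivatives. For density estimation, sharpening of high order is due to Hall and Minnotte (2002).

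Several ingredients of our construction have precedents. Noise is added to covariates, for other purposes, by Cook and Stefanski (1994) and Nagler (2018). Alternating binomial sums along a random path occur in iterated bootstrap bias correction [Hall and Martin (1988), Koltchinskii (2022)]. Our extrapolation across the boundary resembles the extension method of Hestenes (1941). Correcting a smooth fit by fine-scale averages of its residuals is an idea from irregular sampling [Feichtinger and Gröchenig (1992)]. The step we believe to be new is Lemma 4.1. It shows that drawing the displacements from the kernel itself eliminates the effect of the design on polynomial trends.

The convergence rates themselves are also attained by local polynomials of high degree; our contribution is to attain them by sharpening data for a local-constant fit. The method has costs. It is randomized, it uses a second (though prescribed) bandwidth, and its constants grow with the order. We have not studied its numerical performance.

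## 2. Methodology

**2.1. Definitions of basic estimators.** We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=g(X_i)+\sigma(X_i)\epsilon_i .$$
The $p$-vector $X_i$ has density $f$ and support $\mathscr S$. The error $\epsilon_i$ is independent of $X_i$ and has a fixed distribution with zero mean and unit variance. Write $\mathscr X=(X_1,\dots,X_n)$ and $N=nh^p$. Let $\|\cdot\|$ be the maximum norm, and $B(z,r)$ the cube $\{y:\|y-z\|\le r\}$.

Given a probability density $K$ that vanishes outside $B(0,1)$, the Nadaraya–Watson estimator is
$$\hat g_{\rm NW}(x)=\frac{\sum_iY_iK\{(x-X_i)/h\}}{\sum_iK\{(x-X_i)/h\}},\tag{2.1}$$
with $0/0=0$. CHR's estimator $\hat g_{{\rm NW},2}$ is (2.1) with $Y_i$ replaced by $2Y_i-\hat g_{\rm NW}(X_i)$. Their $\hat g_{{\rm LL},2}$ is obtained in the same way from the local-linear estimator.

We also need a local average on a finer scale. Put $b=hN^{-1/(2p)}$, so that $nb^p=N^{1/2}$. For $y=(y_1,\dots,y_n)$, let $Ay(z)$ be the mean of those $y_j$ for which $X_j\in B(z,b)$, or zero if there are none. For a function $\phi$, define $A\phi$ by taking $y_j=\phi(X_j)$.

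**2.2. Data-sharpening version of $\hat g_{\rm NW}$.** Fix an integer $m\ge1$, which governs the order, and put
$$c_t=(-1)^{m-t}\binom{m+1}{t},\qquad 0\le t\le m+1 .$$
Note that $c_{m+1}=-1$ and $c_0+\dots+c_m=1$.

The set $\mathscr D=\bigcup_jB(X_j,b/2)$ serves as an estimate of $\mathscr S$. Let $V_i$ be a shortest vector $v$ in the lattice $h\mathbb Z^p$ such that $\|v\|\le h^{1/2}$ and
$$B\{X_i+(m+1-t)v,\;th\}\subseteq\mathscr D\quad\text{for }0\le t\le m.\tag{2.2}$$
Break ties lexicographically, and take $V_i=0$ if there is no such vector. Typically $V_i$ vanishes in the interior of $\mathscr S$ and points inwards near the boundary.

Starting from $\hat g_0=0$, carry out the following pass for $l=1,\dots,k$. First correct the current fit by averaging its residuals:
$$\pi_l=\hat g_{l-1}+AY-A\hat g_{l-1}.\tag{2.3}$$
Next draw vectors $U_{i1},\dots,U_{im}$, $1\le i\le n$, from the density $K$, independently of each other, of the data and of earlier passes. Put $W_{it}=U_{i1}+\dots+U_{it}$, with $W_{i0}=0$, and
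$$Z_{it}=X_i+(m+1-t)V_i+hW_{it}.$$
The sharpened data are
$$\widetilde X_i=X_i+hW_{im},\qquad\widetilde Y_i=\sum_{t=0}^mc_t\,\pi_l(Z_{it}).\tag{2.4}$$
Finally, let $\hat g_l$ be the estimator (2.1) computed from the pairs $(\widetilde X_i,\widetilde Y_i)$. Our estimator is $\hat g_{\rm DS}=\hat g_k$.

For every design, $\hat g_{\rm DS}(x)$ is a linear combination of the responses. The absolute values of its coefficients sum to at most a constant depending only on $m$ and $k$. In particular, sparse design cannot make its variance infinite.

**2.3. The simplest case.** When $m=1$ and $V_i=0$, formula (2.4) reads
$$\widetilde X_i=X_i+hU_{i1},\qquad\widetilde Y_i=2\pi_l(\widetilde X_i)-\pi_l(X_i).$$
Kernel smoothing acts like a further displacement $hU_{i2}$, which carries $\widetilde X_i$ to the point of estimation $x$. Given $U_{i1}+U_{i2}$, the mean of $2U_{i1}$ equals that sum. So if $\pi_l$ is linear, each $\widetilde Y_i$ has conditional mean $\pi_l(x)$, wherever $X_i$ lies. The general formula does the same for polynomials of degree $m$. The purpose of repeating the pass is to remove the small bias of the average $A$.

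## 3. Theoretical properties

Let $K^{*r}$ be the $r$-fold convolution of $K$. By conditions $(\mathrm C_1)$ we mean the following. The density $K$ is symmetric about the origin, vanishes outside $B(0,1)$, and is Hölder continuous with exponent $\gamma\in(0,1]$. It satisfies $K^{*(m+1)}(0)>0$, which is automatic if $m$ is odd or $K(0)>0$. The integer $k$ is fixed, with $k\ge1+(2p-1)/\gamma$. As $n\to\infty$, we have $h\to0$ and $N\to\infty$.

Say that a function has *smoothness* $\beta>0$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Smoothness $0$ means boundedness.

Conditions $(\mathrm C_2)$ refer to a bounded open cube $\mathscr N$, which may contain part or all of the boundary of $\mathscr S$. On $\mathscr N$, $\sigma$ is bounded and $g$ has smoothness $\beta\ge1$. On $\mathscr S\cap\mathscr N$, $f$ is bounded away from zero and infinity. There are constants $\theta\in(0,1]$ and $r_0>0$ such that each $y\in\mathscr S\cap\mathscr N$ has a unit vector $w$ with
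$$B(y+rw,\theta r)\subseteq\mathscr S\quad\text{for }0<r\le r_0.\tag{3.1}$$
This cone condition holds for every compact set with Lipschitz boundary.

Define the conditional bias and variance by
$$\mu(x)=E\{\hat g_{\rm DS}(x)\mid\mathscr X\}-g(x),\qquad v(x)=\operatorname{var}\{\hat g_{\rm DS}(x)\mid\mathscr X\}.$$
The randomization counts as part of the variance. Put
$$K_{[m]}=\sum_{r=1}^{m+1}(-1)^{r-1}\binom{m+1}{r}K^{*r},\qquad\kappa_{[m]}=\int K_{[m]}^2 .$$

**THEOREM 3.1.** *Assume $(\mathrm C_1)$ and $(\mathrm C_2)$, and let $\mathscr T$ be a compact subset of $\mathscr S\cap\mathscr N$.*

(i) *With $s=\min(\beta,m+1)$ we have, uniformly in $x\in\mathscr T$, boundary points included,*
$$E|\mu(x)|=O(h^s+N^{-1}),\qquad E\{\hat g_{\rm DS}(x)-g(x)\}^2=O(h^{2s}+N^{-1}).\tag{3.2}$$
*Suppose also that $\sigma$ is bounded away from zero on $\mathscr N$. Then along any sequence $x=x_n\in\mathscr T$, $Nv(x)$ lies between two positive constants with probability tending to 1, and*
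$$v(x)^{-1/2}\{\hat g_{\rm DS}(x)-g(x)-\mu(x)\}\to\mathrm N(0,1)\quad\text{in distribution}.$$

(ii) *Let $x\in\mathscr T$ be a fixed interior point of $\mathscr S$. If $f$ has smoothness $\alpha\ge0$ near $x$, then (3.2) holds at $x$ with $s$ replaced by*
$$\tau=\min(\beta,\;m+1+\alpha,\;2m+2).$$
*If $f$ and $\sigma$ are continuous at $x$, then $Nv(x)\to\kappa_{[m]}\sigma(x)^2/f(x)$ in probability.*

The constants in (3.2) depend on $f$, $g$, $\sigma$ and $\mathscr S$ only through the bounds and neighborhoods in the assumptions. Of course, the first bound in (3.2) also bounds the unconditional bias.

Three special cases show how the theorem compares with that of CHR. Take first $m=1$. Then $K_{[1]}=2K-K*K$, and $\kappa_{[1]}$ is their constant $\kappa_3$. Part (ii) gives their interior bias $O(h^4+N^{-1})$ and exactly their variance, with two derivatives of $f$ in place of four. Take next $m=3$ and $\beta=4$. Part (i) gives the same order of bias with no smoothness of $f$, not even continuity, and up to a boundary that may have corners. Take finally any $\beta\ge1$, with $m+1\ge\beta$ and $h=n^{-1/(2\beta+p)}$. Mean squared error is then $O(n^{-2\beta/(2\beta+p)})$ uniformly on $\mathscr T$, which is the minimax rate [Stone (1980)]. In all cases our bandwidth conditions are weaker than those of CHR, who need $n^\eta h\to0$ and $n^{1-\eta}h^p\to\infty$ for some $\eta>0$.

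We turn to the question of whether both variables must be adjusted. Suppose first that the responses are kept, and that the design points are moved in a way that does not depend on them. Then (2.1), when defined, is a convex combination of the $Y_i$ with weights that do not depend on the errors. Let $\sigma$ be a positive constant and let $g(y)$ be the squared Euclidean distance from $y$ to $x$. If half the weight falls outside $B(x,r)$, the conditional bias is at least $r^2/2$. Otherwise the conditional variance is at least $\sigma^2/(4n_r)$, where $n_r$ counts the design points in that cube. Taking $r=n^{-1/(p+4)}$ recovers the familiar fact that, for bounded $f$, such estimators cannot improve on the rate $n^{-4/(p+4)}$.

The opposite case is less obvious. Call a rule for adjusting the responses *local with range $\lambda$* if the adjusted value $\check Y_i$ is integrable and is a function of the triples $(j,X_j,Y_j)$ with $\|X_j-X_i\|\le\lambda h$, and of auxiliary variables independent of the data. The function may be nonlinear and may depend on $i$, $n$ and $h$. Examples are the rule defining $\hat g_{{\rm NW},2}$ and any fixed number of iterations of it. Let $\check g$ be (2.1) computed from the pairs $(X_i,\check Y_i)$. Following CHR, its *asymptotic bias* is the ratio of the expected numerator to the expected denominator, minus $g$.

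**THEOREM 3.2.** *Let $K$ be a bounded, symmetric probability density vanishing outside $B(0,1)$. Let $g(x)=x^{(1)}$, the first coordinate of $x$, and let $\sigma$ be constant. There is an infinitely differentiable function $\phi$, supported in $B(0,1)$, with $\int\phi=0$ and $|\phi|\le2^{-p-1}$, that has the following property. Let $f_0$ be the uniform density on $B(0,1)$, and put $f_1=f_0+h^\alpha\phi(\cdot/h)$, where $\alpha\ge0$. If $h\le1/(\lambda+3)$ and $N\ge1$, then every local rule with range $\lambda$ satisfies*
$$\max_{f\in\{f_0,f_1\}}\ \sup_{\|x\|\le(\lambda+2)h}|\text{asymptotic bias of }\check g(x)|\ge C^{-1}h^{1+\alpha},$$
*where $C$ depends only on $K$ and $\lambda$. The same bound holds for root mean squared error.*

The densities $f_0$ and $f_1$ have smoothness $\alpha$ near the origin, with bounds that do not depend on $h$. So for these designs Theorem 3.1 gives any order we wish, while adjusting the responses alone gives at most $1+\alpha$. The comparison is between methods of the same range: the proof of Theorem 3.1 shows that the cap $h^{1/2}$ on $\|V_i\|$ may be replaced by a sufficiently large multiple of $h$.

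Our last result shows that the boundary orders in Theorem 3.1 are not supplied by CHR's response adjustments, even when the design is uniform.

**PROPOSITION 3.3.** *Let $p=1$ and let the design be uniform on $[0,1]$. Assume $(\mathrm C_1)$, and that 1 is the right endpoint of the support of $K$.*

(i) *If $g(x)=x$, then $h^{-1}[E\{\hat g_{{\rm NW},2}(0)\mid\mathscr X\}-g(0)]$ converges in probability to a positive constant.*

(ii) *If $g(x)=x^2$, then for some $t>1$, $h^{-2}[E\{\hat g_{{\rm LL},2}(th)\mid\mathscr X\}-g(th)]$ converges in probability to a nonzero constant.*

Thus the boundary biases $O(h^2+N^{-1})$ and $O(h^3+N^{-1})$, asserted for these two estimators in Theorem 4.1(ii) of CHR, fail when $nh^3\to\infty$. Their interior results are not affected.

## 4. Theoretical arguments

**4.1. An identity.** Let $U_1,U_2,\dots$ be independent with density $K$, and put $W_t=U_1+\dots+U_t$.

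**LEMMA 4.1.** *Let $y,v\in\mathbb R^p$ and $Z_t=y+(m+1-t)v+hW_t$. For every polynomial $P$ of degree at most $m$, and every $z$,*
$$E\Big[K\{h^{-1}(z-y)-W_m\}\Big\{\sum_{t=0}^mc_tP(Z_t)-P(z)\Big\}\Big]=0 .$$

PROOF. The left side is a continuous, compactly supported function of $z$. Multiply it by $h^{-p}\psi(z)$, where $\psi$ is bounded and continuous, and integrate. Substitute $z=y+hW_m+hu$, and regard $u$ as the value of $U_{m+1}$. Since $Z_{m+1}=y+hW_{m+1}$ and $c_{m+1}=-1$, the result is
$$E\Big\{\psi(y+hW_{m+1})\sum_{t=0}^{m+1}c_tP(Z_t)\Big\}.$$
Now $Z_t=y+(m+1)v+\sum_{j\le t}(hU_j-v)$. The vectors $U_1,\dots,U_{m+1}$ are exchangeable, and $W_{m+1}$ is symmetric in them. Hence the index set $\{1,\dots,t\}$ may be replaced by any subset $J$ of $\{1,\dots,m+1\}$ of size $t$. Averaging over these subsets replaces the sum over $t$ by
$$\sum_J(-1)^{m-|J|}P\Big\{y+(m+1)v+\sum_{j\in J}(hU_j-v)\Big\}.$$
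Up to sign this is a mixed difference of $P$ of order $m+1$, so it vanishes. As $\psi$ is arbitrary, the lemma follows. ∎

**4.2. Proof of Theorem 3.1(i).** Throughout, $n$ is large, and $C$ denotes positive constants that do not depend on $n$, on $x\in\mathscr T$ or on the design.

*Step 1: The design.* Put $C_0=(m+1)/\theta+1$, $\Lambda=(m+1)(C_0+3)$ and $B_r=B(x,r\Lambda h)$. Let $\mathscr G$ be the event that, for every rectangle in $B_{2k+3}$ with sides parallel to the axes and of length at most $2b$, the number of design points it contains is within $N^{1/3}$ of its expected value.

These expected values are at most $CN^{1/2}$. Approximate each rectangle from inside and outside by rectangles with corners on a grid of mesh $b/N$. This changes the expected counts by $O(N^{-1/2})$, and there are at most $CN^C$ grid rectangles. Bernstein's inequality therefore gives
$$P(\mathscr G^c)\le CN^C\exp(-N^{1/6}/C)=O(N^{-2}).$$
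For every design, the coefficients of the responses in $\hat g_{\rm DS}(x)$ have bounded absolute sum, and vanish unless $\|X_j-x\|\le Ch^{1/2}$. So $|\mu(x)|$ and $v(x)$ are always bounded, and $\mathscr G^c$ contributes only $O(N^{-2})$ to (3.2). From now on we condition on a design in $\mathscr G$, and write $E'$, $P'$ and $\operatorname{var}'$ for the conditional operations.

Let $\nu(z)$ be the number of design points in $B(z,b)$, and put $\bar M(z)=\sum_iK^{*(m+1)}\{(z-X_i)/h\}$. The following hold on $\mathscr G$.

(a) The cube $B_{2k+2}$ contains at most $CN$ design points, $\mathscr S\cap B_{2k+2}\subseteq\mathscr D$, and $\nu\le CN^{1/2}$ on $B_{2k+2}$.

(b) For $z\in\mathscr D\cap B_{2k+1}$, we have $\nu(z)\ge N^{1/2}/C$ and $\bar M(z)\ge N/C$.

(c) For $X_i\in B_{2k+1}$, the vector $V_i$ satisfies (2.2) and $\|V_i\|\le C_0h$. In particular, every $Z_{it}$ lies in $\mathscr D$.

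The upper bounds are immediate. For the rest, note from (3.1) that a cube of radius $r$ centered in $\mathscr S$ contains a cube of radius $\theta r/2$ lying in $\mathscr S$. For $b/2\le r\le h$ it therefore contains at least $nr^p/C$ design points. Taking $r=b/2$ completes (a). If $z\in\mathscr D$, then $B(z,b)$ contains some $B(X_j,b/2)$, which gives the first part of (b). The second part follows on taking $r$ to be a small multiple of $h$, because $K^{*(m+1)}$ is bounded below near the origin and $b/h\to0$.

For (c), let $w$ be the direction in (3.1) at $X_i$, and let $v$ be a lattice point within $h/2$ of $(m+1)hw/\theta$. The $t$th cube in (2.2) is contained in $B\{X_i+rw,(m+1)h\}$, where $r=(m+1-t)(m+1)h/\theta$. Since $\theta r\ge(m+1)h$, the cube lies in $\mathscr S$, and so in $\mathscr D$ by (a).

*Step 2: One pass.* For a given pass, put $\widetilde K_i(z)=K\{(z-\widetilde X_i)/h\}$ and $M=\sum_i\widetilde K_i$, so that $E'M=\bar M$. Put $T_i\phi=\sum_{t\le m}c_t\phi(Z_{it})$, and define the operators
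$$Q\phi=M^{-1}\sum_i\widetilde K_i\,T_i\phi,\qquad H\phi=\bar M^{-1}\sum_iE'(\widetilde K_i\,T_i\phi),\qquad R\phi=\phi-A\phi .$$
In $H$, the expectation is over the vectors $U_{it}$ only. Then $\pi_l=AY+R\hat g_{l-1}$ and $\hat g_l=Q\pi_l$. Given $\mathscr X$, the operator $Q$ of the $l$th pass is independent of the responses and of earlier passes.

By (c), the values of $Q\phi$, $H\phi$ and $R\phi$ on $\mathscr D\cap B_r$, for $r\le2k$, involve only the values of $\phi$ on $\mathscr D\cap B_{r+1}$. We write $|\phi|_\infty$ for the supremum over such a set, on the understanding that each operator uses up one unit of $r$. Thus $\hat g_l$ is considered on $\mathscr D\cap B_{2(k-l)}$, which contains $x$. All three operators have bounded norm.

We claim that, for functions $\phi$ that are fixed given $\mathscr X$,
$$|E'Q\phi-H\phi|_\infty\le C|\phi|_\infty/N,\qquad|E'(Q\phi-H\phi)^2|_\infty\le C|\phi|_\infty^2/N.\tag{4.1}$$
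Fix $z$. The variable $M$ is a sum of at most $CN$ independent, bounded terms. So $\operatorname{var}'M\le CN$, and by (b) and Hoeffding's inequality,
$$P'(M<\bar M/2)\le e^{-N/C}.\tag{4.2}$$
The sum $\Sigma=\sum_i\widetilde K_i(T_i\phi-H\phi)$ has zero mean and variance at most $CN|\phi|_\infty^2$. When $M\ge\bar M/2$,
$$Q\phi-H\phi=\frac{\Sigma}{M}=\frac{\Sigma}{\bar M}-\frac{\Sigma\,(M-\bar M)}{M\bar M}.$$
The Cauchy–Schwarz inequality and (4.2) now give (4.1).

Put $\rho=(b/h)^\gamma$. If $\|z-z'\|\le b$, then $|\widetilde K_i(z)-\widetilde K_i(z')|\le C\rho$. By (a) and (b), it follows that $|H\phi(z)-H\phi(z')|\le C\rho|\phi|_\infty$. Since $RH\phi(z)$ is an average of such differences,
$$|RH\phi|_\infty\le C\rho|\phi|_\infty.\tag{4.3}$$

Finally, apply Lemma 4.1 with $y=X_i$ and $v=V_i$, and sum over $i$. This shows that $HP=P$ for every polynomial $P$ of degree at most $m$. Take $P$ to be the Taylor polynomial of $g$ at $z$, of degree $\lceil s\rceil-1$. Every $Z_{it}$ that contributes to $Hg(z)$ is within $\Lambda h$ of $z$. Hence $d=Hg-g$ satisfies
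$$|d|_\infty\le Ch^s.\tag{4.4}$$

*Step 3: Bias.* Let $\mu_l=E'\hat g_l-g$, so that $\mu_0=-g$ and $\mu_k=\mu$. Then $\bar\pi_l=E'\pi_l$ equals $g+R\mu_{l-1}$, which is bounded. By independence and (4.1),
$$\mu_l=d+HR\mu_{l-1}+O(N^{-1}).$$
Applying $R$ and using (4.3), we get
$$|R\mu_l|_\infty\le2|d|_\infty+C\rho|R\mu_{l-1}|_\infty+CN^{-1}.\tag{4.5}$$
Since $g$ is Lipschitz, $|R\mu_0|_\infty\le Cb$. Therefore $|\mu_k|_\infty\le C(|d|_\infty+N^{-1}+b\rho^{k-1})$. The choice of $k$ ensures that
$$b\rho^{k-1}=hN^{-\{1+\gamma(k-1)\}/(2p)}\le N^{-1}.$$
Thus
$$|\mu(x)|\le C(|d|_\infty+N^{-1}),\tag{4.6}$$
and (4.4) gives the first part of (3.2).

*Step 4: Weights.* Let $e$ be the vector with components $e_j=\sigma(X_j)\epsilon_j$. Then $QAe=M^{-1}\sum_j\Omega_je_j$, where
$$\Omega_j(z)=\sum_i\widetilde K_i(z)\sum_{t=0}^m\frac{c_t\,I(\|X_j-Z_{it}\|\le b)}{\nu(Z_{it})}.$$
Put $\omega_j=E'\Omega_j/\bar M$ and $\xi=HAe=\sum_j\omega_je_j$. These weights sum to 1, and vanish unless $\|X_j-z\|\le\Lambda h$.

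For each such $j$ and each $t$, summing over $X_i\in B_{2k+1}$,
$$\sum_iP'(\|X_j-Z_{it}\|\le b)\le CN^{1/2}.\tag{4.7}$$
Indeed, if $t\ge1$ then $Z_{it}$ has density at most $Ch^{-p}$, so each of the at most $CN$ terms is $O(N^{-1/2})$. If $t=0$, a nonzero term requires $X_i\in B\{X_j-(m+1)V_i,b\}$. By (c), $V_i$ takes a bounded number of values, and so (a) applies.

Now $\Omega_j$ is a sum of independent terms, and $\nu(Z_{it})\ge N^{1/2}/C$. Hence (4.7) implies that $|E'\Omega_j|\le C$ and $\operatorname{var}'\Omega_j\le CN^{-1/2}$. It also implies that $E'\Omega_j$ changes by at most $C\rho$ over distances not exceeding $b$. Consequently
$$|\omega_j(z)|\le C/N,\qquad|\omega_j(z)-\omega_j(z')|\le C\rho/N\quad\text{if }\|z-z'\|\le b.\tag{4.8}$$

For a random function $\psi$, write $|\psi|_*=\sup_z\{E'\psi(z)^2\}^{1/2}$. When $M\ge\bar M/2$,
$$\Big|\frac{\Omega_j}{M}-\omega_j\Big|\le CN^{-1}|\Omega_j-E'\Omega_j|+CN^{-2}|M-\bar M| .$$
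Square this, take expectations, sum over the at most $CN$ relevant $j$, and use (4.2). Together with (4.8), this gives
$$|QAe-\xi|_*^2\le CN^{-3/2},\qquad|R\xi|_*^2\le C\rho^2N^{-1}.\tag{4.9}$$

*Step 5: Variance and limit distribution.* Let $F_l=\hat g_l-E'\hat g_l$. Then $F_0=0$ and
$$F_l=(Q\bar\pi_l-E'Q\bar\pi_l)+QAe+QRF_{l-1}.$$
By (4.4) and (4.5), $|\bar\pi_l-g(x)|_\infty\le C(h+N^{-1})$. Also, $Q$ preserves constants unless $M=0$. So (4.1) and (4.2) show that the first term is $o(N^{-1/2})$ in the norm $|\cdot|_*$. By independence and Minkowski's inequality, the third term has norm at most $C|RF_{l-1}|_*$. Since $\rho\to0$, (4.9) and induction on $l$ yield
$$|F_l-\xi|_*=o(N^{-1/2}),\qquad|RF_l|_*=o(N^{-1/2}),\qquad1\le l\le k,$$
uniformly in $x$ and in designs in $\mathscr G$. In particular,
$$v(x)=\sum_j\omega_j(x)^2\sigma(X_j)^2+o(N^{-1})\le C/N.\tag{4.10}$$
With (4.6), this proves the second part of (3.2).

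At most $CN$ of the weights are nonzero, and they sum to 1, so $\sum_j\omega_j^2\ge1/(CN)$. If $\sigma$ is bounded away from zero, it follows that $v(x)\ge1/(CN)$. By (4.8), each term of $\xi(x)$ then accounts for a fraction $O(N^{-1})$ of its variance. Lindeberg's theorem, applied conditionally on $\mathscr X$, gives the Normal limit. ∎

**4.3. Proof of Theorem 3.1(ii).** Now $B_{2k+3}\subseteq\mathscr S$, so on $\mathscr G$ all the relevant $V_i$ vanish.

*Bias.* If $\beta\le m+1$ then $\tau=s$, and there is nothing to prove. Suppose $\beta>m+1$. On $\mathscr G$ we have $d(z)=\bar M(z)^{-1}\sum_ia(z,X_i)$, where
$$a(z,y)=E\Big[K\{h^{-1}(z-y)-W_m\}\Big\{\sum_{t=0}^mc_tg(y+hW_t)-g(z)\Big\}\Big].$$
Substitute $y=z-hW_m-hu$ and use exchangeability as in Lemma 4.1. This gives
$$Ea(z,X_1)=-h^pE\Big\{f(z-hW_{m+1})\sum_J(-1)^{|J|}g\Big(z-h\sum_{j\in J}U_j\Big)\Big\},$$
where $J$ ranges over the subsets of $\{1,\dots,m+1\}$.

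Replace $g$ by its Taylor polynomial at $z$, at a cost of $O(h^\beta)$ in the expectation. The alternating sum then retains only monomials that involve every one of the vectors $hU_1,\dots,hU_{m+1}$, and so is $O(h^{m+1})$. Next replace $f$ by its Taylor polynomial (zero if $\alpha=0$), at a cost of $O(h^{m+1+\alpha})$. By the symmetry of $K$, a remaining monomial has nonzero mean only if it has even degree in each $U_j$. Its total degree is then at least $2m+2$. Hence
$$n|Ea(z,X_1)|\le CNh^\tau\quad\text{for }z\in B_{2k}.$$

Let $\Delta=\sup_{z\in B_{2k}}|\sum_i\{a(z,X_i)-Ea(z,X_i)\}|$. By Lemma 4.1, $a$ is unchanged if we subtract from $g$ its Taylor polynomial of degree $m$ at $x$. On $B_{2k+2}$ the remainder is $O(h^{m+1})$ and its gradient is $O(h^m)$. Therefore, with $G_0=Ch^{m+1}I_{B_{2k+1}}$,
$$|a(z,y)|\le G_0(y),\qquad|a(z,y)-a(z',y)|\le G_0(y)(\|z-z'\|/h)^\gamma .$$
So, for $0<\delta\le1$, the functions $a(z,\cdot)$ are covered by $C\delta^{-p/\gamma}$ brackets of $L_2(f)$-size $\delta\|G_0\|_{L_2(f)}$. The expected supremum of an empirical process is at most a constant times the bracketing entropy integral, taken up to the $L_2$ norm of the envelope [van der Vaart (1998), Corollary 19.35]. This gives
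$$E\Delta\le Cn^{1/2}\|G_0\|_{L_2(f)}\le Ch^{m+1}N^{1/2}.$$

On $\mathscr G$ we have $|d|_\infty\le C(h^\tau+\Delta/N)$ and $\Delta/N\le Ch^{m+1}$. Since $\tau\le2m+2$,
$$E(|d|_\infty;\mathscr G)\le C(h^\tau+h^{m+1}N^{-1/2})\le C(h^\tau+N^{-1}),$$
$$E(|d|_\infty^2;\mathscr G)\le C(h^{2\tau}+h^{2m+2}N^{-1/2})\le C(h^{2\tau}+N^{-1}).$$
By (4.6) and (4.10), (3.2) holds with exponent $\tau$.

*Variance.* Let $f$ and $\sigma$ be continuous at $x$. On $\mathscr G$, every cube of radius $b$ in $B_{2k+3}$ contains $n(2b)^pf(x)\{1+o(1)\}$ design points. This is the value of $\nu(Z_{it})$. It is also the value of the sum in (4.7), which equals the expected number of design points in $B(X_j-hW_t,b)$. Moreover,
$$E'\{\widetilde K_i(x)\mid Z_{it}\}=K^{*(m+1-t)}\{(x-Z_{it})/h\},$$
and when $\|X_j-Z_{it}\|\le b$ we may replace $Z_{it}$ here by $X_j$, with error $o(1)$. Hence, uniformly in $j$,
$$E'\Omega_j(x)=K_{[m]}\{(x-X_j)/h\}+o(1).$$
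Partitioning $B_1$ into cubes of radius $b$ turns sums over design points into Riemann sums. Thus $\bar M(x)/N\to f(x)$ and
$$N^{-1}\sum_j\{E'\Omega_j(x)\}^2\sigma(X_j)^2\to\kappa_{[m]}f(x)\sigma(x)^2 .$$
The result follows from (4.10). ∎

**4.4. Proof of Theorem 3.2.** The function $\chi(\zeta)=\int K(u)\exp(\zeta u^{(1)})\,du$ is even, entire and of exponential type. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a linear function. Being even, it would then be constant, which contradicts $\chi''(0)>0$. So $\chi$ has a complex zero $\zeta_0$, of multiplicity $r$ say, and $\zeta_0\ne0$ because $\chi(0)=1$.

Let $\phi$ be the derivative, in the first coordinate, of a small multiple of a smooth, nonnegative bump. If the bump is narrow enough, then $\Phi(\zeta)=\int\phi(u)\exp(\zeta u^{(1)})\,du$ does not vanish at $\zeta_0$.

Write $E_j$ for expectation under $f_j$, and put $K_h=h^{-p}K(\cdot/h)$. Define the finite signed measures $\Gamma_j(dy)=n^{-1}\sum_iE_j(\check Y_i;X_i\in dy)$, and put
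$$\delta_j(x)=E_j\Big[n^{-1}\sum_iK_h(x-X_i)\{\check Y_i-g(x)\}\Big]=(K_h*\Gamma_j)(x)-x^{(1)}(K_h*f_j)(x).$$
If $\|y\|>(\lambda+1)h$, then $f_0=f_1$ on $B(y,\lambda h)$. In that case, given $X_i=y$, the variables that determine $\check Y_i$ have the same distribution under both designs. Therefore $\Gamma_1-\Gamma_0$ is supported in $B\{0,(\lambda+1)h\}$, and $G(\zeta)=\int\exp(\zeta y^{(1)}/h)\,(\Gamma_1-\Gamma_0)(dy)$ is entire. It follows too that $\delta_1-\delta_0$ vanishes outside $B\{0,(\lambda+2)h\}$, and that
$$\int(\delta_1-\delta_0)(x)\exp(\zeta x^{(1)}/h)\,dx=\chi(\zeta)G(\zeta)-h^{1+\alpha+p}(\chi\Phi)'(\zeta).$$

Differentiate $r-1$ times at $\zeta_0$. The term $\chi G$, which alone depends on the rule, disappears, leaving
$$\int(\delta_1-\delta_0)(x)\,(x^{(1)}/h)^{r-1}\exp(\zeta_0x^{(1)}/h)\,dx=-h^{1+\alpha+p}\chi^{(r)}(\zeta_0)\Phi(\zeta_0)\ne0 .$$
The left side is at most $Ch^p\sup|\delta_1-\delta_0|$ in modulus. So $|\delta_j(x)|\ge h^{1+\alpha}/C$ for some $j$ and some $x$ with $\|x\|\le(\lambda+2)h$.

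The asymptotic bias at $x$ is $\delta_j(x)/(K_h*f_j)(x)$, and the denominator is positive and bounded. This proves the first claim. For the second, put $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$. Then $\delta_j=E_j\{\hat f\,(\check g-g)\}$, and $E_j\hat f^2\le C$ because $N\ge1$. Apply the Cauchy–Schwarz inequality. ∎

**4.5. Proof of Proposition 3.3.** Measure distance from the origin in units of $h$, and for $t\ge0$ put $I_j(t)=\int_0^\infty(y-t)^jK(y-t)\,dy$. The kernel sums in the two smoothers, divided by $nh$, converge in probability to the corresponding integrals, uniformly for bounded $t$. Hence, on continuous functions, the Nadaraya–Watson and local-linear smoothers converge to
$$L_0\psi(t)=\int_0^\infty\frac{K(y-t)}{I_0}\,\psi(y)\,dy,\qquad L_1\psi(t)=\int_0^\infty\frac{\{I_2-I_1(y-t)\}K(y-t)}{I_0I_2-I_1^2}\,\psi(y)\,dy .$$
Their weights have bounded absolute sums with probability tending to 1, so the two-stage smoothers converge as well. If $L_jg=g+q_j$, the limits in the proposition are therefore values of $L_j(2g-L_jg)-g=q_j-L_jq_j$.

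In case (i), $q_0=I_1/I_0$. Here $I_1(t)=\int_t^\infty uK(u)\,du$ is nonincreasing and $I_0$ is nondecreasing. So $q_0$ is nonincreasing and continuous, with $q_0(0)>0=q_0(1)$. Since $K$ has mass arbitrarily close to 1, we obtain $L_0q_0(0)<q_0(0)$.

In case (ii), $q_1=(I_2^2-I_1I_3)/(I_0I_2-I_1^2)$. This function is continuous, and equals $\kappa_2=\int u^2K(u)\,du$ for $t\ge1$. The Cauchy–Schwarz inequality gives $q_1(0)\le0$. So $\psi=(q_1-\kappa_2)I_{[0,\infty)}$ has compact support, with right endpoint $t_0>0$. For $t\ge1$ we have $q_1-L_1q_1=-K*\psi$. Titchmarsh's (1926) theorem states that, for nonzero integrable functions with compact support, the right endpoints of the supports add under convolution. Thus the support of $K*\psi$ ends at $1+t_0$, and $K*\psi(t)\ne0$ for some $t>1$. ∎
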